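\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\T}{^{\top}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\ADD}{\mathrm{ADD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Method of Types for Sample Means and Covariances,\\
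with Second-Order Minimax Change-Point Detection\\ over Moment Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two moment matrices of $s$ features can be diagonalised together into a contingency table with at
most $s+1$ columns. We prove that the table computed from sample moments obeys finite-sample laws
of the kind known for a table of counts, although the features are unbounded and the columns
depend on the data.

First, suppose that the conditional mean and covariance of the features are constant and known
before a change. The relative entropy of the table, with an explicit penalty, is then the logarithm
of a supermartingale. This gives a closed-form detector with average run length at least $\gamma$.
If the conditional moments move to unknown constant values, with a new mean and nonsingular
covariances, its delay is at most $(\log\gamma+\frac s2\log\log\gamma+O(1))/D$, where $D$ is the
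relative entropy of the population table. Neither independence nor a third moment is needed. Both
terms are minimax over all laws of the feature vector whose post-change moments lie in a compact
set with non-empty interior.

Second, for two samples that are jointly exchangeable, the likelihood-ratio statistic of the table
exceeds $x$ with probability at most $\exp\{-x+O(s\log(2+x/s))\}$, at all sample sizes and with no
moment assumption. Up to a factor polynomial in the sample size, no smaller distribution-free
$p$-value can be computed from sample means and covariances. Under exchangeability we also obtain
detectors that need only a calibration sample. For independent streams we find, to first order, the
shortest calibration sample that permits a logarithmic delay.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A detector watches a stream $x_1,x_2,\dots$ through a fixed dictionary
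$\varphi=(\varphi_1,\dots,\varphi_s)\T$. At an unknown time $\tau$ the mean and covariance of the
features move from $(\vu_0,C_0)$ to $(\vu_1,C_1)$. No density is given. How fast can the change be
found from means and covariances alone?

\citet{zab} poses this question and studies an affine increment with coefficients
\begin{equation}\label{eq:J}
K=F^{-1}Y,\qquad F=C_0+C_1,\quad Y=\vu_1-\vu_0,\qquad J=Y\T F^{-1}Y,
\end{equation}
where $J$ is the information functional. The guarantees in that paper need more than the moments.
The increment is rescaled by the root of an equation that involves the whole pre-change law. The
features are clipped, the observations are independent, and the post-change moments are supplied
in advance. With estimated moments the theory is asymptotic. Optimality is not asserted, and
dependence is left open.

For one dictionary these difficulties disappear. If the features are the indicators of the cells of
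a partition, the sample moments are a table of counts. The method of types \citep{csiszar} then
gives statistics that are valid at every sample size, need no alternative, and have the best
exponent. This paper extends those conclusions to every dictionary. Counting cannot do it: sample
moments form a continuum of dimension $s(s+3)/2$, and the sample covariance need not even have a
finite variance.

\subsection{Contributions}

The central object is the \emph{moment table} of Section~\ref{sec:table}, which is read off one
generalised eigenvalue problem. Write $D$ for the relative entropy between its rows.

\begin{itemize}
\item \emph{The sample value of $D$ generates a supermartingale.} Only the conditional mean and a
bound on the conditional covariance are needed (Theorem~\ref{thm:super}). The penalty after $n$
observations is $\frac s2\log n$ plus a log-determinant and a bounded term. This is the price of
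$s$ parameters, although $s(s+3)/2$ moments are estimated. The proof rests on a matrix inequality
that imitates the recursion of the gamma function (Theorem~\ref{thm:step}).

\item \emph{The minimax delay is determined up to an additive constant.} Let the pre-change
conditional moments be known. Let the post-change ones lie in a compact set with non-empty
interior, on which $Y\ne0$ and $C_1$ is nonsingular. At average run length $\gamma$ the minimax
value of $D\times\text{delay}$ is
\[
\log\gamma+\tfrac s2\log\log\gamma+O(1).
\]
It is the same, to this order, for independent and for dependent streams. One closed-form rule
attains it without clipping and without post-change input (Theorem~\ref{thm:minimax}).

\item \emph{Two sample moment matrices behave like two types.} Let $\Gamma$ be the likelihood-ratio
statistic of their table. For exchangeable data its tail is at most $e^{-x}$ times a polynomial in
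$x$, whatever the law and the sample sizes. Conversely, every pair of sample moment matrices has
probability at least $e^{-\Gamma}$, up to a polynomial factor in the sample size, under some law
common to the two samples (Theorem~\ref{thm:types}).

\item \emph{Calibration needs no condition on the tails.} With estimated moments, false alarms are
bounded at every threshold for every exchangeable stream. The second-order delay bound persists
for a truncated delay, with the estimated $D$ in place of $D$ (Theorem~\ref{thm:plugin}). For
independent streams, the critical calibration size for a delay of order $\log\gamma$ is
$\log\gamma$ divided by the reversed relative entropy of the table (Theorem~\ref{thm:short}).
\end{itemize}

\subsection{What is not claimed}

\begin{remark}[Scope]
(i)~The lower bounds range over all laws of the feature vector on $\R^s$. For a particular law, or
by using algebraic relations among the features, a detector may be faster.
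(ii)~Dependence is covered through conditional moments; marginal moments are not claimed to
suffice. (iii)~The order $s$ is fixed in asymptotic statements, and a change with $Y=0$ has $D=0$.
(iv)~The rules scan over starting points and are not recursive. (v)~The table and the population
quantity $D$ are not new. The contribution is the finite-sample behaviour of their sample versions
and what follows from it.
\end{remark}

\subsection{Related work}

The table is the minimal reverse test of \citet{matsumoto}, with the trace replaced by one diagonal
entry. For $s=1$, \citet{ns} showed that $D$ is the least Kullback--Leibler divergence compatible
with two means and two variances. The closest work is \citet{bach}, who obtains $D$ for general
features as an integral of least-squares problems. That paper gives a spectral formula and
quadratic potentials, and proves estimation rates when the density ratio is bounded.
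\citet{ruibal} derive an asymptotic large-deviation principle for the trace version. I know of no
finite-sample exponential bound for these statistics that holds for unbounded features.

On a finite alphabet, the optimal one- and two-sample tests are those of \citet{hoeffding} and
\citet{gutman}, and \citet{agrawal} gives a tail bound free of the sample size. For unbounded
vectors, \citet{pinelis} bounds Hotelling's statistic under symmetry. With two conditional moments
only, the inequality of \citet{delyon} yields self-normalised bounds \citep{wwr}. The corresponding
statistic grows at rate $\frac12Y\T\{\frac23C_0+\frac13(C_1+YY\T)\}^{-1}Y$, which never exceeds
$3/2$, whereas $D$ is unbounded. Mixing over the multipliers of the moment constraints, as in
\citet{ajk}, gives the best rate for each individual law. The penalty proved in that way is of order
$\log n$ per constraint, here $s^2\log n$ in total, and the statistic needs the whole sample.

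In change detection the criterion is that of \citet{lorden}. A $\log\log\gamma$ term is known to be
the price of an unknown parameter in a one-parameter exponential family \citep{pollak,sy}. For
composite pre-change classes, \citet{srr} build detectors from supermartingales, and \citet{ram}
and \citet{ramdas} find the first-order delay. \citet{tang} give delay rates under heavy tails, and
\citet{br} study distribution-free detection by conformal martingales.

\section{Setting and the procedures}

\subsection{Model, metrics, assumptions}

Let $s\ge1$, $d=s+1$ and $\psi=(1,\varphi\T)\T$, and write $\psi_t=\psi(x_t)$. Let $\ve$ be the
first coordinate vector, so that $\ve\T\psi=1$. A mean $\vu$ and a covariance $C\succ0$ are stored in
\[
M=\E\,\psi\psi\T=\begin{pmatrix}1&\vu\T\\ \vu&C+\vu\vu\T\end{pmatrix}.
\]
Such a matrix is called a \emph{description}. The \emph{Gram matrix} $S=\sum\psi\psi\T$ of a sample
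stores its size $\ve\T S\ve$, its mean and its covariance; it may be singular. A \emph{law} is a law
of the feature vector on $\R^s$.

Under $\Prob_\tau$ the change occurs at $\tau$, and under $\Prob_\infty$ it never occurs. The
$\sigma$-field $\cF_t$ contains the first $t$ observations, any calibration sample and any
randomisation. The measures $\Prob_\tau$ and $\Prob_\infty$ agree on $\cF_{\tau-1}$.

\begin{definition}[Performance metrics]
A stopping time $T$ has average run length $\E_\infty T$ and delay
$\ADD(T)=\sup_\tau\operatorname{ess\,sup}\E_\tau[(T-\tau+1)^+\mid\cF_{\tau-1}]$.
\end{definition}

\begin{assumption}[Conditional moments]\label{ass:mom}
There are descriptions $M_0,M_1$ such that $\E_\tau[\psi_t\psi_t\T\mid\cF_{t-1}]$ equals $M_0$ for
$t<\tau$ and $M_1$ for $t\ge\tau$, for every $\tau\le\infty$.
\end{assumption}

\begin{assumption}[Calibration]\label{ass:cal}
A calibration sample of size $N\ge1$ precedes the stream. Under $\Prob_\infty$ the calibration
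sample and the stream together form an exchangeable sequence.
\end{assumption}

Each theorem says which assumption it uses. A stream is \emph{independent} if its observations are
independent, with a law $f_0$ before the change (calibration included) and a law $f_1$ from the
change on.

\subsection{The moment table}\label{sec:table}

Two positive semidefinite matrices can be written as
\begin{equation}\label{eq:diag}
S_1=\sum_j\xi_j\,z_jz_j\T,\qquad S_0=\sum_j(1-\xi_j)\,z_jz_j\T,
\end{equation}
with at most $d$ linearly independent vectors $z_j$ and with $\xi_j\in[0,1]$.

\begin{definition}[Moment table]
The table of $(S_0,S_1)$ has column totals $m_j=(\ve\T z_j)^2$ and rows $N_j=(1-\xi_j)m_j$ and
$n_j=\xi_jm_j$. Its row totals are $N=\ve\T S_0\ve$ and $n=\ve\T S_1\ve$. With $m=N+n$ and $p=n/m$,
put
\[
D(S_1\|S_0)=\sum_jn_j\log\frac{n_j}{N_j}\quad(S_0\succ0),\qquad
\Gamma(S_0,S_1)=\sum_jm_j\kl(\xi_j,p).
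\]
Here $\kl$ is the binary relative entropy. With $H$ the binary entropy, $\Gamma=mH(p)-\Omega$,
where $\Omega(S_0,S_1)=\sum_jm_jH(\xi_j)$.
\end{definition}

The entries need not be integers. The table is unchanged by invertible affine maps of the features,
and multiplying one matrix by a constant multiplies its row by that constant. If $P$ and $Q$ are
the rows normalised to sum to one, then
\begin{equation}\label{eq:gutman}
\Gamma=\min_R\{N\,\Dkl(P\|R)+n\,\Dkl(Q\|R)\},
\end{equation}
and the minimum is attained at $R_j=m_j/m$.

For descriptions, $D(M_1\|M_0)=\Dkl(Q\|P)$. By \eqref{eq:diag} it vanishes exactly when
$(M_1-M_0)\ve=0$, that is, when $Y=0$. Replacing $\varphi$ by $C_0^{-1/2}(\varphi-\vu_0)$ makes
$M_0=I$. In these \emph{standardised coordinates},
\[
D(S\|I)=\ve\T(S\log S)\,\ve .
\]

The proofs use least-squares forms of the kind introduced by \citet{bach}. Let
\[
\omega(A_1,A_0)=\min_\beta\{(\ve-\beta)\T A_1(\ve-\beta)+\beta\T A_0\beta\}.
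\]
For Gram matrices this is the residual sum of squares when the sample label is regressed on the
dictionary. The numbers $\beta\T z_j$ vary freely, so
$\omega(S_1/u,S_0)=\sum_jm_j\xi_j(1-\xi_j)/\{\xi_j+u(1-\xi_j)\}$. Integration gives
\begin{align}
D(S_1\|S_0)&=\int_0^\infty\Bigl\{\frac{\ve\T S_1\ve}{1+u}-\omega(S_1/u,S_0)\Bigr\}du,\label{eq:Dint}\\
\Omega(S_0,S_1)&=\int_0^1\{\omega(S_1/u,S_0)+\omega(S_1,S_0/u)\}\,du.\label{eq:Oint}
\end{align}
In particular these quantities do not depend on the choice made in \eqref{eq:diag}. Also, $D$
decreases in $S_0$ in the semidefinite order, and $\Omega$ is concave.

\begin{remark}[Relation to $J$ and to the true divergence]
The triangular discrimination of the population table is
\[
\sum_j\frac{(Q_j-P_j)^2}{Q_j+P_j}=Y\T(F+\tfrac12YY\T)^{-1}Y=\frac{2J}{2+J}.
\]
The table is therefore a pair of laws at which the ceiling of \citet{zab} is attained. The
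projection in that paper is the single least-squares problem $u=1$ in \eqref{eq:Dint}.

Replacing the minimum in $\omega$ by a minimum over all functions turns \eqref{eq:Dint} into
$\Dkl(f_1\|f_0)$. So $D\le\Dkl(f_1\|f_0)$. By monotone convergence, $D$ increases to
$\Dkl(f_1\|f_0)$ along nested dictionaries whose spans are dense in $L^2(f_0+f_1)$; compare
\citet{bach}.
\end{remark}

\subsection{The procedures}\label{sec:rules}

Fix $a>0$. For $n$ observations with Gram matrix $\Sigma$, put $\bar M=(aM_0+\Sigma)/(a+n)$ and
\begin{equation}\label{eq:U}
\log U=(a+n)\,D(\bar M\|M_0)-\frac16\log\det(M_0^{-1}\bar M)
-\frac s2\log\Bigl(1+\frac na\Bigr)-\frac{n}{12a(a+n)} .
\end{equation}
Let $U_{k,t}$ be this statistic for $x_k,\dots,x_t$, with $a=1$. Below, $1\le k\le t$, $n=t-k+1$
and $\gamma>1$.

\paragraph{Known pre-change moments.} The rule is
$T_\gamma=\inf\{t:\max_kU_{k,t}\ge\gamma\}$.

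\paragraph{Estimated moments.} Let $\hat M_t$ be the sample moment matrix of all $N+t$ observations
seen by time $t$. Let $\hat U_{k,t}$ be $U_{k,t}$ computed with $\hat M_t$ in place of $M_0$ and
multiplied by $\prod_{i=0}^{n-1}\{1-i/(N+t)\}$. Set $\hat U_{k,t}=0$ if $\hat M_t$ is singular. The
rule is $\hat T_\gamma=\inf\{t:\max_k\hat U_{k,t}\ge\gamma\}$.

\paragraph{Short calibration sample.} Put $\bar d=s+2$. For $\alpha\in(0,1)$ let $b(\alpha)$ be the
root $x>2\bar d$ of $(ex/\bar d)^{2\bar d}e^{-x}=\alpha$. Then
$b(\alpha)\le2\log(1/\alpha)+6\bar d$, and $b(\alpha)\sim\log(1/\alpha)$ as $\alpha\to0$. Let $S_0$
and $S_{k,t}$ be the Gram matrices of the calibration sample and of $x_k,\dots,x_t$. The rule is
\[
T^\circ_\gamma=\inf\Bigl\{t:\ \Gamma(S_0,S_{k,t})\ge b\Bigl(\frac1{\gamma n(n+1)}\Bigr)
\text{ for some }k\Bigr\}.
\]

\section{Adding one observation}\label{sec:step}

In a table of counts, a new observation adds one to a single cell. The recursions of the gamma and
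beta functions then control the likelihood. In a moment table, a new observation moves every
column. The two recursions survive as inequalities.

\begin{theorem}[Two recursions]\label{thm:step}
Let $\ve\T\psi=1$.
\begin{enumerate}
\item[(a)] For $S\succ0$ put $G(S)=\exp\{\ve\T(S\log S-S)\ve\}\,(\det S)^{-1/6}$. There is a matrix
$A(S)\succeq0$, not depending on $\psi$, with $\tr A(S)=\ve\T S\ve$ and
\[
G(S+\psi\psi\T)\le G(S)\;\psi\T\bigl(A(S)+\tfrac13I\bigr)\psi .
\]
\item[(b)] For $S_0,S_1\succ0$ put $B(S_0,S_1)=e^{-\Omega(S_0,S_1)}/\det(S_0+S_1)$. Then
\[
B(S_0+\psi\psi\T,S_1)+B(S_0,S_1+\psi\psi\T)\le B(S_0,S_1).
\]
\end{enumerate}
\end{theorem}

The right-hand side of (a) is quadratic in the new observation, however large that observation is.
Its conditional expectation is therefore fixed by two moments. This is what makes clipping
unnecessary.

\begin{theorem}[Supermartingale]\label{thm:super}
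Let $M_0$ be a description, and suppose that $\E[\psi_n\psi_n\T\mid\cF_{n-1}]\preceq c_nM_0$ for
constants $c_n$. Let $U_n$ be the statistic \eqref{eq:U} of the first $n$ observations. Then
$U_n/(c_1\cdots c_n)$ is a non-negative supermartingale that starts at one.

In particular, if the features have conditional mean $\vu_0$ and conditional covariance at most
$C_0$, then $\Prob(\sup_nU_n\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

Appendix~\ref{app:step} contains both proofs.

\begin{remark}[Nothing is lost in the Gaussian limit]
Take independent observations from a fixed law with description $M_0=I$, and let $a\to\infty$ with
$n/a\to t$. Then $\bar M\to I$ and $D(\bar M\|I)=(\frac12+o(1))|(\bar M-I)\ve|^2$. So $U_n$
converges in law to $(1+t)^{-s/2}\exp\{|W_t|^2/(2+2t)\}$, where $W$ is a standard Brownian motion
in $\R^s$. This is the normal-mixture martingale of \citet{robbins}. It has mean one, so by Fatou's
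lemma the coefficient $s/2$ in \eqref{eq:U} cannot be lowered.
\end{remark}

\section{The minimax delay}\label{sec:minimax}

For $D,h>0$ let $n^*(D,h)$ be the positive root of
\[
nD-\tfrac s2\log(1+n)=h .
\]
The left-hand side is convex and vanishes at zero. Hence the root is unique, and for $n\ge0$ the
left-hand side is at most $h$ exactly when $n\le n^*$.

\begin{theorem}[Second-order minimax detection]\label{thm:minimax}
Let Assumption~\ref{ass:mom} hold, with $M_0$ known.
\begin{enumerate}
\item[(a)] \emph{(False alarms.)} $\E_\infty T_\gamma\ge\gamma$ for every $\gamma>1$.
\item[(b)] \emph{(Delay.)} Let $D=D(M_1\|M_0)>0$, and let $\lambda_{\min},\lambda_{\max}$ be the
extreme eigenvalues of $M_0^{-1}M_1$. For every $\gamma>1$,
\[
\ADD(T_\gamma)\le n^*(D,\log\gamma+c),\qquad
c=\Bigl(1+\frac d6\Bigr)\log\lambda_{\max}-\log\lambda_{\min}+2\log s+3 .
\]
\item[(c)] \emph{(Optimality.)} Let $\mathcal K$ be a compact set of descriptions with non-empty
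interior, on which $\vu_1\ne\vu_0$. As $\gamma\to\infty$,
\[
\inf_T\ \sup_{M_1\in\mathcal K}\ \sup_{\text{streams}}\ D(M_1\|M_0)\,\ADD(T)
=\log\gamma+\frac s2\log\log\gamma+O(1),
\]
and $T_\gamma$ attains the right-hand side. The inner supremum is over the streams with
descriptions $(M_0,M_1)$. The infimum is over all stopping times with $\E_\infty T\ge\gamma$ for
every stream with pre-change description $M_0$. The statement remains true if only independent
streams are admitted.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:minimax} for the proof. It applies unchanged to the Shiryaev--Roberts form of
the rule, with $\sum_kU_{k,t}$ in place of the maximum.

The competitors in (c) may use the whole sample and may know $\mathcal K$. The rule $T_\gamma$ uses
only sample means and covariances, and it does not depend on $\mathcal K$. The lower bound already
holds for independent observations on $s+1$ known points. Thus unknown laws, heavy tails,
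dependence and an unknown post-change covariance together add only a bounded amount to the
worst-case delay.

\begin{example}[One feature, equal variances]
Let $s=1$, and let the mean move by $\mu$ standard deviations at fixed variance. The rows of the
table are $\frac12(1\mp\delta)$ and $\frac12(1\pm\delta)$ with $\delta=\mu/\sqrt{4+\mu^2}$. Hence
\[
D=\frac{2\mu}{\sqrt{4+\mu^2}}\operatorname{arsinh}\frac\mu2 .
\]
For the Gaussian, $t_5$ and Laplace shifts tabulated by \citet{zab}, with $\varphi(x)=x$, this gives
$D=0.120$, $0.073$ and $0.061$. The corresponding rates in that paper are $0.125$, $0.072$ and
$0.061$. They are obtained with knowledge of the pre-change law and of the post-change moments.
\end{example}

\section{Two samples}\label{sec:types}

From here on, no population moment is known to the procedure.

\begin{theorem}[Method of types for moments]\label{thm:types}
Let $S_0,S_1$ be the Gram matrices of samples of sizes $N,n\ge1$. Put $m=N+n$ and
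$\Gamma=\Gamma(S_0,S_1)$.
\begin{enumerate}
\item[(a)] \emph{(Upper bound.)} If the $m$ observations are exchangeable, then
\[
\Prob(\Gamma\ge x)\le\Bigl(\frac{ex}{\bar d}\Bigr)^{2\bar d}e^{-x}
\qquad\text{for all }x\ge\bar d=s+2 .
\]
\item[(b)] \emph{(Lower bound.)} For every attainable value of $(S_0,S_1)$ there is a finitely
supported law such that two independent samples from it, of sizes $N$ and $n$, have exactly these
Gram matrices with probability at least
\[
(2m+2)^{-6d}\,e^{-\Gamma}.
\]
\item[(c)] \emph{(Power.)} Let all observations be independent, the two samples coming from laws
with descriptions $M_0$ and $M_1$ for which $J>0$. With $n_*=\min(N,n)$ and $0<x\le n_*/2$,
\[
\Prob(\Gamma<x)\le\frac{4+16x}{n_*J}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:types} gives the proof. By (a), rejecting when $\Gamma\ge b(\alpha)$ has level
$\alpha$ for every exchangeable sample. Now take any non-randomised test that depends only on the
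sample means and covariances and has level $\alpha$ under every common law. By (b), it can reject
only where
\[
\Gamma\ge\log(1/\alpha)-6d\log(2m+2).
\]
So, up to logarithmic terms in the threshold, the rejection region of $\Gamma$ contains that of
every such test. This is a statement about each data set, and it involves no alternative.

Part (c) bears on the calibration size. The condition in \citet{zab} involves the kurtosis of the
features. Here, sample sizes of order $\{s+\log(1/\alpha)\}/\min(J,1)$ give any fixed power below
one at level $\alpha$, even when the kurtosis is infinite.

\section{Estimated moments}\label{sec:cal}

Under Assumption~\ref{ass:cal} we require
\begin{equation}\label{eq:FA}
\Prob_\infty(T\le t)\le t/\gamma\qquad\text{for all }t\ge1 .
\end{equation}
This implies $\E_\infty T\ge\gamma/2$. Unlike a bound on the mean, it cannot be met by staying
silent for ever on rare calibration samples.

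\begin{theorem}[Plug-in moments]\label{thm:plugin}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:cal} alone, $\hat T_\gamma$ satisfies \eqref{eq:FA}.
\item[(b)] Suppose that $\E_\tau[\psi_t\psi_t\T\mid\cF_{t-1}]=M_1$ for $t\ge\tau$. Fix
$\Lambda>1$, and put $w=\lfloor\sqrt{N+\tau-1}\rfloor$. Consider the event that $\hat M_{\tau-1}$ is
nonsingular, the eigenvalues of $\hat M_{\tau-1}^{-1}M_1$ lie in $[1/\Lambda,\Lambda]$, and
$\hat D=D(M_1\|\hat M_{\tau-1})>0$. On this event
\[
\E_\tau\bigl[\min\{(\hat T_\gamma-\tau+1)^+,w\}\bigm|\cF_{\tau-1}\bigr]
\le n^*(\hat D,\log\gamma+c'),
\]
where $c'$ depends only on $s$ and $\Lambda$.
\end{enumerate}
\end{theorem}

Part (b) is informative when the number of pre-change observations is large compared with
$(\log\gamma)^2$. For an independent stream with pre-change description $M_0$, $\hat D$ tends to $D$
almost surely as that number grows. The next theorem covers calibration samples that are only as
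long as the delay.

\begin{theorem}[Short calibration samples]\label{thm:short}
Under Assumption~\ref{ass:cal} alone, $T^\circ_\gamma$ satisfies \eqref{eq:FA}. Let $M_0,M_1$ be
descriptions, let $\nu>0$, and let $\gamma\to\infty$ with $N/\log\gamma\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\Gamma(\rho M_0,\nu M_1)>1$, then for every independent stream with these
descriptions, $\sup_\tau\Prob_\tau(T^\circ_\gamma\ge\tau+\nu\log\gamma)\to0$.
\item[(b)] If $\Gamma(\rho M_0,\nu M_1)<1$, there is an independent stream with these descriptions
on which $\Prob_{\tau=1}(T\le\nu\log\gamma)\to0$, for any rules $T$ that satisfy \eqref{eq:FA} on all
independent streams.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:cal}. By \eqref{eq:gutman},
$\Gamma(\rho M_0,\nu M_1)$ increases to $\rho D(M_0\|M_1)$ as $\nu\to\infty$. The critical
calibration size is therefore
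\[
N\sim\frac{\log\gamma}{D(M_0\|M_1)} .
\]
Above it, $T^\circ_\gamma$ detects every independent stream with these descriptions within a fixed
multiple of $\log\gamma$, with probability tending to one. Below it, no rule satisfying
\eqref{eq:FA} does.

\section{Open questions}

\emph{The polynomial factor.} The chi-square limit suggests the factor $x^{s/2-1}$ in
Theorem~\ref{thm:types}(a), while the proof gives $x^{2s+4}$. The best distribution-free exponent
is not determined here.

\emph{The constant term.} Theorem~\ref{thm:minimax}(c) does not say whether independent and
dependent streams have the same $O(1)$ term.

\emph{Intermediate calibration sizes.} For $N$ between $\log\gamma$ and $(\log\gamma)^2$, the
second-order term of the best distribution-free delay is left open.

\begin{thebibliography}{99}\small
\bibitem[Agrawal(2020)]{agrawal} R. Agrawal. Finite-sample concentration of the multinomial in
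relative entropy. arXiv:1904.02291, 2020.
\bibitem[Agrawal et~al.(2021)]{ajk} S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in
heavy-tailed bandits. \emph{Conference on Learning Theory}, 2021.
\bibitem[Azoury and Warmuth(2001)]{aw} K. S. Azoury and M. K. Warmuth. Relative loss bounds for
on-line density estimation with the exponential family of distributions. \emph{Mach. Learn.}
43:211--246, 2001.
\bibitem[Bach(2026)]{bach} F. Bach. A spectral framework for closed-form relative density
estimation. arXiv:2605.10668, 2026.
\bibitem[Bhattacharyya and Ramdas(2026)]{br} S. Bhattacharyya and A. Ramdas. Optimal
distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
\bibitem[Csisz\'ar(1998)]{csiszar} I. Csisz\'ar. The method of types. \emph{IEEE Trans. Inform.
Theory} 44:2505--2523, 1998.
\bibitem[Delyon(2009)]{delyon} B. Delyon. Exponential inequalities for sums of weakly dependent
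variables. \emph{Electron. J. Probab.} 14:752--779, 2009.
\bibitem[Gutman(1989)]{gutman} M. Gutman. Asymptotically optimal classification for multiple tests
with empirically observed statistics. \emph{IEEE Trans. Inform. Theory} 35:401--408, 1989.
\bibitem[Hoeffding(1965)]{hoeffding} W. Hoeffding. Asymptotically optimal tests for multinomial
distributions. \emph{Ann. Math. Statist.} 36:369--401, 1965.
\bibitem[Lorden(1971)]{lorden} G. Lorden. Procedures for reacting to a change in distribution.
\emph{Ann. Math. Statist.} 42:1897--1908, 1971.
\bibitem[Matsumoto(2018)]{matsumoto} K. Matsumoto. A new quantum version of $f$-divergence.
arXiv:1311.4722, 2018.
\bibitem[Nishiyama and Sason(2020)]{ns} T. Nishiyama and I. Sason. On relations between the
relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197, 2020.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$
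test under a symmetry condition. \emph{Ann. Statist.} 22:357--368, 1994.
\bibitem[Pollak(1987)]{pollak} M. Pollak. Average run lengths of an optimal method of detecting a
change in distribution. \emph{Ann. Statist.} 15:749--779, 1987.
\bibitem[Ram and Ramdas(2026)]{ram} A. Ram and A. Ramdas. Asymptotically optimal sequential change
detection for bounded means. arXiv:2602.05272, 2026.
\bibitem[Ramdas(2026)]{ramdas} A. Ramdas. A complete characterization of sequential testability and
change detectability in i.i.d.\ models. arXiv:2609.05752, 2026.
\bibitem[Rissanen(1984)]{rissanen} J. Rissanen. Universal coding, information, prediction, and
estimation. \emph{IEEE Trans. Inform. Theory} 30:629--636, 1984.
\bibitem[Robbins(1970)]{robbins} H. Robbins. Statistical methods related to the law of the iterated
logarithm. \emph{Ann. Math. Statist.} 41:1397--1409, 1970.
\bibitem[Ruibal Ortigueira et~al.(2025)]{ruibal} M. Ruibal Ortigueira, R. de Keijzer, L. Visser,
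O. Tse and S. Kokkelmans. Strengthening the quantum data processing inequality for maximal
$f$-divergences via unraveling. arXiv:2511.22976, 2025.
\bibitem[Shin et~al.(2024)]{srr} J. Shin, A. Ramdas and A. Rinaldo. E-detectors: a nonparametric
framework for sequential change detection. \emph{New England J. Statist. Data Sci.} 2:229--260, 2024.
\bibitem[Siegmund and Yakir(2008)]{sy} D. Siegmund and B. Yakir. Minimax optimality of the
Shiryayev--Roberts change-point detection rule. \emph{J. Statist. Plann. Inference}
138:2815--2825, 2008.
\bibitem[Takimoto and Warmuth(2000)]{tw} E. Takimoto and M. K. Warmuth. The last-step minimax
algorithm. \emph{Algorithmic Learning Theory}, 2000.
\bibitem[Tang et~al.(2026)]{tang} E. Y. N. Tang, Y. Chen, M. Li and Y. Yu. Online change point
detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.
\bibitem[Vovk(2001)]{vovk} V. Vovk. Competitive on-line statistics. \emph{Int. Statist. Rev.}
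69:213--248, 2001.
\bibitem[Whitehouse et~al.(2025)]{wwr} J. Whitehouse, Z. S. Wu and A. Ramdas. Time-uniform
self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2025.
\bibitem[Zabolotnii(2026)]{zab} S. Zabolotnii. Generalized stochastic approximation of the
log-likelihood ratio for robust sequential change-point detection. arXiv:2605.23419, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

We use the Cauchy--Schwarz inequality several times in the form
\begin{equation}\label{eq:CS}
\frac{w^2}{a_1}+\frac{(1-w)^2}{a_2}\ge\frac1{a_1+a_2}\qquad(w\in\R,\ a_1,a_2>0).
\end{equation}
Auxiliary symbols are local to each proof.

\subsection{Proofs for Section~\ref{sec:step}}\label{app:step}

\subsubsection{Proof of Theorem~\ref{thm:step}}

Controlling a maximised likelihood one observation at a time is the last-step idea of \citet{tw}.
The determinant in (b) plays the role it has in online regression \citep{vovk,aw}.

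\paragraph{(a)} Put $R_u=(S+uI)^{-1}$ and
\[
w(u)=u\,\ve\T R_u\psi,\qquad \varrho(u)=u\,\psi\T R_u\psi,\qquad r=|\psi|^2,\qquad
L=\psi\T S^{-1}\psi .
\]
Let $\Delta$ be the increase of $\ve\T(S\log S)\ve$ when $\psi\psi\T$ is added to $S$. We have
$x\log x=\int_0^\infty\{x/(1+u)-1+u/(x+u)\}\,du$. With the Sherman--Morrison formula this gives
\[
\Delta=\int_0^\infty\Bigl\{\frac1{1+u}-\frac{w(u)^2}{u+\varrho(u)}\Bigr\}du .
\]

\emph{Step 1: the quadratic form.} Define $A(S)=\int_0^\infty SR_u\ve\ve\T R_uS\,du\succeq0$. Since
$\int_0^\infty x^2(x+u)^{-2}du=x$, its trace is $\ve\T S\ve$. Since $1-w(u)=\ve\T SR_u\psi$,
\[
q:=\psi\T A(S)\psi=\int_0^\infty(1-w(u))^2du .
\]
For any $c>0$, \eqref{eq:CS} gives $w^2/(u+\varrho)\ge1/(u+c+\varrho)-(1-w)^2/c$. Hence
\begin{equation}\label{eq:step1}
\Delta\le\frac qc+\log c+\mathcal I,\qquad
\mathcal I=\int_0^\infty\Bigl\{\frac1{u+c}-\frac1{u+c+\varrho(u)}\Bigr\}du .
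\end{equation}

\emph{Step 2: the remainder.} The quantity $1/(\psi\T X^{-1}\psi)=\min\{\beta\T X\beta:\beta\T\psi=1\}$
is superadditive in $X\succ0$. Taking $X=S+uI$ gives $1/\varrho(u)\ge1/(uL)+1/r$. Substitute
$v=u/(u+c)$:
\[
\mathcal I=\int_0^1\frac{dv}{1-v+c/\varrho}
\le\int_0^1\Bigl\{\frac cr+\frac{(1-v)(1+vL)}{vL}\Bigr\}^{-1}dv
\le\int_0^1\Bigl\{\frac{v^2r}c+v(1-v)\frac{L}{1+vL}\Bigr\}dv .
\]
The last inequality is \eqref{eq:CS} with $w=v$. The function $g(v)=L/(1+vL)$ is convex, and two
integrations by parts give
\[
\int_0^1\{\tfrac16-v(1-v)\}g(v)\,dv=\tfrac1{12}\int_0^1v^2(1-v)^2g''(v)\,dv\ge0 .
\]
Therefore $\mathcal I\le r/(3c)+\frac16\log(1+L)$.

\emph{Step 3.} Take $c=q+r/3$ in \eqref{eq:step1}. This yields
\[
\Delta-1-\tfrac16\log(1+L)\le\log(q+r/3).
\]
Since $\det(S+\psi\psi\T)=(1+L)\det S$, the left-hand side is the increase of $\log G$.

\paragraph{(b)} Let $\Delta_i$ be the increase of $\Omega$ when $\psi\psi\T$ is added to $S_i$. Put
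$L=\psi\T(S_0+S_1)^{-1}\psi$, and fix $\theta\in(0,1)$.

For $0<u\le1$ let $\beta$ attain $\omega(S_1/u,S_0)$. Put $w=\beta\T\psi$ and
$l=\psi\T(S_1/u+S_0)^{-1}\psi$, so that $l\le L$. By the updating formula of least squares, adding
$\psi\psi\T$ to $S_1$ raises this minimum by $(1-w)^2/(u+l)$. Adding it to $S_0$ raises the minimum
by $w^2/(1+l)$. By \eqref{eq:CS},
\[
\theta\,\frac{(1-w)^2}{u+l}+(1-\theta)\frac{w^2}{1+l}
\ge\frac{\theta(1-\theta)}{(1-\theta)u+\theta+L}.
\]
The integral of the right-hand side over $(0,1)$ is $\theta\log\{(1+L)/(\theta+L)\}$. The other half
of \eqref{eq:Oint} is symmetric. Hence
\[
\theta\Delta_1+(1-\theta)\Delta_0\ge\theta\log\frac{1+L}{\theta+L}
+(1-\theta)\log\frac{1+L}{1-\theta+L}.
\]
By concavity of the logarithm,
\[
H(\theta)-\theta\Delta_1-(1-\theta)\Delta_0\le\log\frac{1+2L}{1+L}\le\log(1+L).
\]
At $\theta=e^{-\Delta_1}/(e^{-\Delta_0}+e^{-\Delta_1})$ the left-hand side equals
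$\log(e^{-\Delta_0}+e^{-\Delta_1})$. The determinant of $S_0+S_1$ grows by the factor $1+L$, which
proves (b). The argument holds in any dimension and for any vector $\ve$ with $\ve\T\psi=1$. \qed

\subsubsection{Proof of Theorem~\ref{thm:super}}

Standardise so that $M_0=I$. Put $S_n=aI+\sum_{i\le n}\psi_i\psi_i\T$ and
$\kappa=\frac s2-\frac d6=\frac d3-\frac12$. Then \eqref{eq:U} reads
\[
\log U_n=\log G(S_n)-g(a+n)+\text{const},\qquad g(y)=y\log y-y+\kappa\log y-\frac1{12y},
\]
and $U_0=1$. Let $y=a+n=\ve\T S_n\ve$. By Theorem~\ref{thm:step}(a),
\[
\E[G(S_{n+1})\mid\cF_n]\le c_{n+1}\,G(S_n)\tr\bigl(A(S_n)+\tfrac13I\bigr)
=c_{n+1}\,(y+d/3)\,G(S_n).
\]
It remains to show that $\log(y+d/3)\le g(y+1)-g(y)$. For $z>0$,
\[
\log(y+d/3)\le\log z+\frac\kappa z+\frac{y+\frac12-z}{z}.
\]
Integrate over $z\in[y,y+1]$. The last term contributes
\[
(y+\tfrac12)\log(1+1/y)-1=\sum_{i\ge1}\frac{(2y+1)^{-2i}}{2i+1}\le\frac1{12y}-\frac1{12(y+1)},
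\]
which gives the required bound. For the last assertion take $c_n=1$ and apply Ville's
inequality. \qed

\subsection{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

The delay is bounded through the tangent plane of $D$, which is the quadratic potential of
\citet{bach}. Part (iii) of the lemma controls the overshoot for unbounded features.

\begin{lemma}\label{lem:V}
Let $M$ be a description with extreme eigenvalues $\lambda_{\min}\le1\le\lambda_{\max}$. There is a
symmetric matrix $V$, continuous in $M$, such that:
\begin{enumerate}
\item[(i)] $nD(S/n\|I)\ge\tr(VS)$ for all $S\succ0$, where $n=\ve\T S\ve$, and $\tr(VM)=D(M\|I)$;
\item[(ii)] $\log\lambda_{\min}\le\tr V\le0$;
\item[(iii)] $\psi\T V\psi\le v^*:=\log\lambda_{\max}+2+2\log s$ whenever $\ve\T\psi=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $R_u=(M+uI)^{-1}$, put
\[
V=\int_0^\infty\Bigl\{\frac{\ve\ve\T}{1+u}-uR_u\ve\ve\T R_u\Bigr\}du-\ve\ve\T .
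\]
The integrand is $O(u^{-2})$ at infinity, locally uniformly in $M$, so $V$ is continuous.

(i) By homogeneity take $n=1$. The choice $\beta=MR_u\ve$ gives
$\omega(S/u,I)\le u\,\ve\T R_uSR_u\ve+|MR_u\ve|^2$, with equality at $S=M$. The last term has
integral $\ve\T M\ve=1$. Now use \eqref{eq:Dint}.

(ii) Integrating in an eigenbasis gives $\tr V=\ve\T(\log M)\ve$. This lies between
$\log\lambda_{\min}$ and $\log(\ve\T M\ve)=0$.

(iii) Write $\lambda=\lambda_{\max}$. We have $\ve\T R_u\psi=p(u)/\det(M+uI)$, where $p$ is a monic
polynomial of degree $s$. Also $\det(M+uI)\le(u+\lambda)^d$. In the variable $v=u/(u+\lambda)$ we
can write $p(u)/(u+\lambda)^s=1+(1-v)q(v)$, where $q$ is a polynomial of degree less than $s$. Hence
\begin{align*}
\psi\T V\psi&\le\log\lambda-1+\int_0^1\frac{1-v\{1+(1-v)q\}^2}{1-v}\,dv\\
&=\log\lambda-2\int_0^1vq\,dv-\int_0^1v(1-v)q^2\,dv .
\end{align*}
Expand $q=\sum_{k=1}^sa_kL_k'$, where $L_k$ are the Legendre polynomials on $[0,1]$ with $L_k(1)=1$.
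Then $\int_0^1vL_k'\,dv=1$. The $L_k'$ are orthogonal for the weight $v(1-v)$, with squared norms
$k(k+1)/(2k+1)$. Maximising over each $a_k$ bounds the last two terms by
$\sum_{k\le s}(2k+1)/\{k(k+1)\}\le2+2\log s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{(a) False alarms.} This is the argument of \citet{pollak} and \citet{srr}. Put
$R_t=\sum_{k\le t}U_{k,t}$. By Theorem~\ref{thm:super}, $R_t-t$ is a $\Prob_\infty$-supermartingale
that starts at zero. Hence
$\E_\infty(T_\gamma\wedge t)\ge\E_\infty R_{T_\gamma\wedge t}\ge\gamma\,\Prob_\infty(T_\gamma\le t)$.
Let $t\to\infty$. If $T_\gamma$ is infinite with positive probability, the claim is trivial.

\paragraph{(b) Delay.} Standardise, condition on $\cF_{\tau-1}$, and put $h=\log\gamma$. Let
$\Sigma_n$ be the Gram matrix of $x_\tau,\dots,x_{\tau+n-1}$. Take $V$ from Lemma~\ref{lem:V} at
$M=M_1$, and recall that $\kappa=\frac s2-\frac d6>0$. By (i),
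\begin{equation}\label{eq:X}
\log U_{\tau,\tau+n-1}\ge X_n:=\tr V+\tr(V\Sigma_n)-\tfrac16\log\det(I+\Sigma_n)
-\kappa\log(1+n)-\tfrac1{12}.
\end{equation}
So $(T_\gamma-\tau+1)^+\le\sigma:=\inf\{n:X_n\ge h\}$.

By (ii), $X_0<h$. The two penalties in $X_n$ increase with $n$, so (iii) gives
$X_n-X_{n-1}\le v^*$. Hence $X_{\sigma\wedge j}\le h+v^*$ for every $j$.

Let $\bar n=\E(\sigma\wedge j)$. Optional stopping gives $\E\Sigma_{\sigma\wedge j}=\bar nM_1$. Both
$\log\det$ and $\log$ are concave, and $\det(I+\bar nM_1)\le\lambda_{\max}^d(1+\bar n)^d$. Jensen's
inequality therefore yields
\[
h+v^*\ge\E X_{\sigma\wedge j}\ge\log\lambda_{\min}+\bar nD-\tfrac d6\log\lambda_{\max}
-\tfrac s2\log(1+\bar n)-\tfrac1{12}.
\]
Thus $\bar n\le n^*(D,h+c)$. Let $j\to\infty$.

\paragraph{(c) Optimality.} On $\mathcal K$ the constant $c$ is bounded, and $D$ is bounded away
from zero. So $n^*=O(\log\gamma)$ uniformly, and the equation for $n^*$ gives the upper bound.

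The lower bound is parametric, of the kind proved by \citet{sy} for one parameter. We give a direct
proof by a coding argument in the spirit of \citet{rissanen}. Only independent streams are used.
Constants do not depend on $\gamma$ or on $T$.

\emph{Step 1: a family on $d$ points.} Standardise. Take an interior point of $\mathcal K$, rotate
its eigenbasis slightly, and rescale it so that it is again a description. This gives an interior
point $M$ with orthonormal eigenvectors $y_j$ such that $P_j:=(\ve\T y_j)^2>0$ for all $j$.

The points $\zeta_j=y_j/(\ve\T y_j)$ have first coordinate one. The law $f_0$ with masses $P_j$ at
these points has description $I$. The law $f_\theta$ with masses $\theta_j$ has description
$M_\theta=\sum_j(\theta_j/P_j)y_jy_j\T$, and $D(M_\theta\|I)=\Dkl(\theta\|P)$. We have
$M=M_{\theta^*}$ for some positive $\theta^*\ne P$.

Identify $\theta$ with its first $s$ coordinates, and put $g=\log(f_{\theta^*}/f_0)$. The mean of
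$g$ under $f_0$ is negative. Choose a closed ball $\Theta$ about $\theta^*$ on which all masses are
positive, $M_\theta\in\mathcal K$, and the mean of $g$ under $f_\theta$ is positive. Let
$\Lambda\ge2$ bound $f_\theta/f_0$ on $\Theta$.

Let $T$ satisfy $L:=\E_\infty T\ge\gamma$ under $f_0$. Put
$\Xi=\sup_{\theta\in\Theta}\Dkl(\theta\|P)\ADD_\theta(T)$; we may assume it is finite. From any
history, $T$ then stops within some fixed number $j_0$ of post-change steps with probability at
least $\frac12$. Under $f_0$ it does so with probability at least $\Lambda^{-j_0}/2$. Hence
$L<\infty$.

\emph{Step 2: a random change time.} Define a probability law for $(\tau,\theta,\text{stream})$ by
\[
\Q(\tau=k,\ d\theta,\ E)=L^{-1}\,\Prob_{k,\theta}(E\cap\{T\ge k\})\,d\theta/|\Theta| .
\]
Given $(\tau,\theta)$ and the past, the observations from $\tau$ on are independent with law
$f_\theta$. Let $Z=\prod_{i=\tau}^T(f_\theta/f_0)(x_i)$. By Wald's identity, $\E_\Q\log Z\le\Xi$.

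\emph{Step 3: the stopped path locates $\tau$.} Let $\hat\tau$ be the first maximiser of
$\sum_{i=k}^Tg(x_i)$ over $1\le k\le T$, and let $j\ge1$. If $\hat\tau=\tau+j$, then
$\sum_{i=\tau}^{\tau+j-1}g(x_i)\le0$. If $\hat\tau=\tau-j$, then
$\sum_{i=\tau-j}^{\tau-1}g(x_i)\ge0$. Since $\{T\ge k\}\subset\{T\ge k-j\}\in\cF_{k-j-1}$,
\[
\Q(\hat\tau=\tau-j)\le L^{-1}\sum_{k>j}\Prob_\infty(T\ge k-j)\,
\Prob_\infty\Bigl(\sum_{i=1}^jg(x_i)\ge0\Bigr)=\Prob_\infty\Bigl(\sum_{i=1}^jg(x_i)\ge0\Bigr).
\]
By Hoeffding's inequality, both probabilities decay exponentially in $j$. So
$\E_\Q|\hat\tau-\tau|=O(1)$.

\emph{Step 4: the stopped path locates $\theta$.} Put $l=\lfloor\log\gamma/(2\log\Lambda)\rfloor$. A
change of measure gives
\[
\Q(T-\tau+1<l)\le\Lambda^lL^{-1}\sum_k\Prob_\infty(k\le T<k+l-1)\le l\gamma^{-1/2}.
\]
Let $\hat\theta_k$ be the vector of frequencies in $x_k,\dots,x_{k+l-1}$ if $k+l-1\le T$, and zero
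otherwise. Then $\E_\Q|\hat\theta_\tau-\theta|^2\le1/l+l\gamma^{-1/2}\le2/l$ for large $\gamma$.

\emph{Step 5: conclusion.} The function
\[
\pi(k,\theta)=\tfrac13\,2^{-|k-\hat\tau|}\,(l/2\pi)^{s/2}\exp\{-l|\theta-\hat\theta_k|^2/2\}
\]
is $\cF_T$-measurable and satisfies $\sum_k\int\pi(k,\theta)\,d\theta\le1$. Therefore
\[
\E_\Q\frac{\pi(\tau,\theta)}{Z}
=\frac1{L|\Theta|}\sum_k\int_\Theta\E_\infty[\pi(k,\theta);\,T\ge k]\,d\theta
\le\frac1{\gamma|\Theta|}.
\]
Jensen's inequality and Steps 2--4 give
\[
\Xi\ge\E_\Q\log Z\ge\log(\gamma|\Theta|)+\E_\Q\log\pi(\tau,\theta)
\ge\log\gamma+\tfrac s2\log l-O(1).
\]
This is the lower bound. \qed

\subsection{Proofs for Section~\ref{sec:types}}\label{app:types}

\subsubsection{Proof of Theorem~\ref{thm:types}}

\paragraph{(a) Upper bound.} Condition on the unordered pooled sample $\psi_1,\dots,\psi_m$. The
label vector $y\in\{0,1\}^m$ is then uniform among the vectors with $n$ ones. Work in the span of
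the $\psi_i$, with $\ve$ replaced by its projection on that span. The tables do not change, and
$S=\sum_i\psi_i\psi_i\T$ is positive definite there.

For $y\in[0,1]^m$ put $S(y)=\sum_iy_i\psi_i\psi_i\T$ and $|y|=\sum_iy_i$. Keep $p=n/m$ fixed. With
$(m_j,\xi_j)$ the table of $(S-S(y),S(y))$, define
\[
\Phi(y)=\sum_jm_j\kl(\xi_j,p)=-\Omega(S-S(y),S(y))-|y|\log p-(m-|y|)\log(1-p).
\]
The function $\Phi$ is non-negative and convex, and it equals $\Gamma$ at the observed labels. For
$\lambda\in(0,1)$ let $y^\lambda$ have coordinates $\lambda y_i+(1-\lambda)p$.

\emph{Step 1: independent labels.} Let $\varepsilon=1/\lambda-1$. Start from the pair
$(\varepsilon(1-p)S,\varepsilon pS)$, at which $\Omega=\varepsilon mH(p)$. Add the $m$ points one at
a time, each to either matrix. The labels $y$ lead to the pair
$\lambda^{-1}(S-S(y^\lambda),S(y^\lambda))$. The sum of the two matrices grows from $\varepsilon S$
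to $(1+\varepsilon)S$. Applying Theorem~\ref{thm:step}(b) at each step gives
\[
\sum_{y\in\{0,1\}^m}\exp\{-\lambda^{-1}\Omega(S-S(y^\lambda),S(y^\lambda))\}
\le e^{-\varepsilon mH(p)}(1-\lambda)^{-d}.
\]
The summand equals $p^{|y|}(1-p)^{m-|y|}\exp\{\Phi(y^\lambda)/\lambda-\varepsilon mH(p)\}$. So if
$\tilde y$ has independent Bernoulli$(p)$ coordinates, then
\begin{equation}\label{eq:bern}
\E\exp\Phi(\tilde y^\lambda)\le(1-\lambda)^{-d}.
\end{equation}

\emph{Step 2: removing the shrinkage.} Let $f(x)=x\log x-x+1$, which decreases on $(0,1]$. For
$z\ge-1$, Taylor's formula gives
\[
f(1+\lambda z)=z^2\int_0^1\frac{(\lambda-v)^+}{1-v}\cdot\frac{1-v}{1+vz}\,dv .
\]
Both factors are non-increasing in $v$. Chebyshev's integral inequality then gives
$f(1+\lambda z)\ge f(1-\lambda)f(1+z)$.

Now $\kl(\xi,p)=pf(\xi/p)+(1-p)f((1-\xi)/(1-p))$. Passing from $y$ to $y^\lambda$ keeps each $m_j$
and replaces $\xi_j$ by $p+\lambda(\xi_j-p)$. Hence
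\begin{equation}\label{eq:shrink}
\Phi(y^\lambda)\ge f(1-\lambda)\,\Phi(y).
\end{equation}

\emph{Step 3: fixing the number of ones.} Let $\eta\in(0,1]$ and $\lambda=1-\eta/2$. Let $k$ be
binomial$(m,p)$, and put $\pi=\Prob(k=n)$. We claim that
\begin{equation}\label{eq:mgf}
\E\,e^{f(\eta)\Gamma}\le(2/\eta)^{d+1}.
\end{equation}
If $\pi\ge\eta/2$, restrict \eqref{eq:bern} to the event $|\tilde y|=n$ and use \eqref{eq:shrink}.

If $\pi<\eta/2$, draw $k$ independently of $y$. Form $\tilde y$ from $y$ by switching on $k-n$
uniformly chosen zeros if $k>n$, or switching off $n-k$ uniformly chosen ones if $k<n$. Then
$\tilde y$ has independent Bernoulli$(p)$ coordinates. De Moivre's identity states that
$\E(k-n)^+=\E(n-k)^+=mp(1-p)\pi$. So each one is switched with probability $(1-p)\pi$, and each
zero with probability $p\pi$. It follows that $\E[\tilde y^\lambda\mid y]=y^{\lambda(1-\pi)}$.

By convexity and \eqref{eq:bern}, $\E\exp\Phi(y^{\lambda(1-\pi)})\le(2/\eta)^d$. Since
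$1-\lambda(1-\pi)\le\eta$, \eqref{eq:shrink} again gives \eqref{eq:mgf}.

Finally, Markov's inequality with $\eta=\bar d/x$ gives
$\Prob(\Gamma\ge x)\le(2x/\bar d)^{\bar d}(ex/\bar d)^{\bar d}e^{-x}$, which implies (a).

\paragraph{(b) Lower bound.} We construct samples with the given Gram matrices that put all but
$2d$ points on the columns of the table. For $m_j>0$ let $\zeta_j=z_j/(\ve\T z_j)$ and $R_j=m_j/m$.
By \eqref{eq:diag}, $S_1\succeq\sum_jn_j\zeta_j\zeta_j\T$. Write $\Gamma=\Gamma_0+\Gamma_1$, where
$\Gamma_1=\sum_jn_j\log\{n_j/(nR_j)\}\ge0$ and $\Gamma_0$ is defined in the same way.

If $n>d$, choose integers $0\le k_j\le n_j$ with sum $n'=n-d$. This is possible because
$\sum_j\lfloor n_j\rfloor>n-d$. The matrix $S_1-\sum_jk_j\zeta_j\zeta_j\T$ is positive semidefinite
with corner entry $d$. It is therefore the Gram matrix of $d$ \emph{extra points}, since every mean
and covariance in $\R^s$ is realised by an affine image of the vertices of a regular simplex. If
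$n\le d$, take the $n$ original observations as the extra points. Treat $S_0$ in the same way.

Put $\delta=1/(m+1)$. Consider the law that gives mass $(1-\delta)R_j$ to $\zeta_j$ and spreads the
mass $\delta$ evenly over the at most $2d$ extra points.

Let $n>d$. In $n'$ draws from $R$, the counts $(k_j)$ have probability at least
$(n+1)^{-s}\exp[-\sum_jk_j\log\{k_j/(n'R_j)\}]$; this is the standard bound for a type
\citep{csiszar}. Put $l_j=n_j-k_j$, so that $\sum_jl_j=d$. We use three facts:
\[
k_j\log k_j+l_j\log l_j\le n_j\log n_j,\qquad
\sum_jl_j\log\frac{l_j}{nR_j}\ge d\log\frac dn,\qquad n'\log\frac n{n'}\le d .
\]
The second is the log-sum inequality. Together they give
$\sum_jk_j\log\{k_j/(n'R_j)\}\le\Gamma_1+d\log(en/d)$.

Require the first $n'$ draws to have the counts $(k_j)$ and the last $d$ draws to be the extra
points. This shows that the sample has Gram matrix $S_1$ with probability at least
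\[
(1-\delta)^n(n+1)^{-s}\Bigl(\frac{\delta}{2en}\Bigr)^de^{-\Gamma_1}.
\]
For $n\le d$ the probability is at least $(\delta/2d)^n$. This also exceeds the displayed bound,
because $(d/n)^n\le e^d$.

The product of the bounds for the two samples is at least
$e^{-1}(2e)^{-2d}(m+1)^{2-6d}e^{-\Gamma}\ge(2m+2)^{-6d}e^{-\Gamma}$.

\paragraph{(c) Power.} Let $P,Q$ be the normalised rows of the sample table, and put
$\hat\Delta=\sum_j(Q_j-P_j)^2/(Q_j+P_j)$. By \eqref{eq:gutman} and the binary Pinsker inequality,
\[
\Gamma\ge n_*\sum_j(P_j+Q_j)\kl\Bigl(\frac{Q_j}{P_j+Q_j},\frac12\Bigr)\ge\frac{n_*\hat\Delta}2 .
\]
Take $K$ from \eqref{eq:J}. Let $y$ be the difference of the two sample means of $K\T\varphi$, and
let $v$ be the sum of its two sample variances, normalised by $N$ and $n$. Choose $\beta$ so that
$\beta\T\psi$ is $K\T\varphi$ centred at the midpoint of those means. Then \eqref{eq:diag} gives
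\[
y=\sum_j(Q_j-P_j)\,\beta\T\zeta_j,\qquad
v+\frac{y^2}2\ge\sum_j(Q_j+P_j)(\beta\T\zeta_j)^2 .
\]
By the Cauchy--Schwarz inequality, $\hat\Delta\ge y^2/(v+y^2/2)$ when $y\neq0$. So
$\Gamma\ge n_*/(1+2v/y^2)$.

If $y\ge J/2$ and $v\le n_*J^2/(16x)$, this bound is at least $n_*/\{1+n_*/(2x)\}\ge x$. We have
$\E y=J$, $\operatorname{Var}y\le J/n_*$ and $\E v\le J$. By the inequalities of Chebyshev and
Markov, the two conditions fail with probabilities at most $4/(n_*J)$ and $16x/(n_*J)$. \qed

\subsection{Proofs for Section~\ref{sec:cal}}\label{app:cal}

\subsubsection{Proof of Theorem~\ref{thm:plugin}}

\paragraph{(a)} Fix $t$ and condition on the unordered collection of the $N+t$ observations. This
fixes $\hat M_t$, which we may assume nonsingular. The reversed stream $x_t,x_{t-1},\dots,x_1$ is
drawn from that collection without replacement. After $i$ draws, the next one has a second-moment
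matrix of at most $\hat M_t/\{1-i/(N+t)\}$.

By Theorem~\ref{thm:super}, $\hat U_{t-n+1,t}$ is therefore a supermartingale in $n$ that starts at
one. Ville's inequality gives $\Prob_\infty(\max_k\hat U_{k,t}\ge\gamma)\le1/\gamma$. Summing over
$t$ gives \eqref{eq:FA}.

\paragraph{(b)} Condition on $\cF_{\tau-1}$, and standardise so that $\hat M_{\tau-1}=I$. Put
$t_0=N+\tau-1$. Let $\Sigma_n$, $V$ and $X_n$ be as in \eqref{eq:X}. For $n\le w$, the pooled matrix
$W_n=(t_0I+\Sigma_n)/(t_0+n)$ satisfies
\[
\tfrac12I\preceq W_n\preceq(1+\epsilon_n)I,\qquad\epsilon_n=\tr\Sigma_n/t_0 .
\]
Let $S=W_n+\Sigma_n$. Since $D$ decreases in its second argument, Lemma~\ref{lem:V}(i) gives
\[
(n+1)\,D\Bigl(\frac S{n+1}\Bigm\|W_n\Bigr)\ge\tr(VS)-(n+1)\log(1+\epsilon_n).
\]
Moreover, $|\tr(VW_n)|\le d\|V\|(1+\epsilon_n)$ and $\det(W_n^{-1}S)\le2^d\det(I+\Sigma_n)$. The
product in the definition of $\hat U$ is at least $1-n^2/(2t_0)\ge\frac12$. By continuity, $\|V\|$
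is bounded in terms of $s$ and $\Lambda$. Hence, for a constant $c_1=c_1(s,\Lambda)>0$,
\[
\log\hat U_{\tau,\tau+n-1}\ge\hat X_n:=X_n-c_1-c_1w\epsilon_n\qquad(1\le n\le w).
\]
The sequence $\epsilon_n$ increases, so the increments of $\hat X_n$ are again at most $v^*$. Let
$\sigma$ be the first time at which $\hat X_n\ge\log\gamma$. Then
\[
\E\,w\epsilon_{\sigma\wedge w}\le w^2\tr M_1/t_0\le d\Lambda .
\]
The proof of Theorem~\ref{thm:minimax}(b), with $j=w$, now gives
$\E(\sigma\wedge w)\le n^*(\hat D,\log\gamma+c+c_1+c_1d\Lambda)$. The constant $c$ is also bounded
in terms of $s$ and $\Lambda$. \qed

\subsubsection{Proof of Theorem~\ref{thm:short}}

By Theorem~\ref{thm:types}(a), an alarm at a given time has probability at most
$\sum_n1/\{\gamma n(n+1)\}\le1/\gamma$. This gives \eqref{eq:FA}. From now on let
$n=\lfloor\nu\log\gamma\rfloor$.

\paragraph{(a)} The function $\Gamma$ is homogeneous of degree one. It is continuous on pairs of
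positive definite matrices, because $\Omega$ is concave. By the law of large numbers,
\[
\Gamma(S_0,S_{\tau,\tau+n-1})/\log\gamma\longrightarrow\Gamma(\rho M_0,\nu M_1)>1
\]
in probability. The law of the left-hand side does not depend on $\tau$. The threshold for this
window is $(1+o(1))\log\gamma$, which proves (a).

\paragraph{(b)} The change of measure is that of \citet{gutman}; we first realise the table by
laws. Write $(M_0,M_1)$ as in \eqref{eq:diag}, and note that $0<\xi_j<1$. For $m_j>0$, give the point
$\zeta_j=z_j/(\ve\T z_j)$ the masses $P_j$ and $Q_j$. Number the columns so that $m_1>0$.

For each $j$ with $m_j=0$, move mass from $\zeta_1$ to the two points
$\zeta_1\pm z_j/\sqrt\varepsilon$ in equal parts. Move $\varepsilon(1-\xi_j)$ under the first law and
$\varepsilon\xi_j$ under the second. For small $\varepsilon$ this gives finitely supported laws
$f_0,f_1$ with descriptions exactly $M_0,M_1$.

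Let $f=(\rho f_0+\nu f_1)/(\rho+\nu)$ and $g=\rho\Dkl(f_0\|f)+\nu\Dkl(f_1\|f)$. By
\eqref{eq:gutman}, $g\to\Gamma(\rho M_0,\nu M_1)$ as $\varepsilon\to0$. Fix $\varepsilon$ and $g'$
with $g<g'<1$.

Consider the calibration sample together with the first $n$ observations. Compare a change from
$f_0$ to $f_1$ at time one with an unchanged stream of law $f$. Under the former, the
log-likelihood ratio divided by $\log\gamma$ tends to $g$ in probability. By \eqref{eq:FA} for the
law $f$,
\[
\Prob_{\tau=1}(T\le n)\le\gamma^{g'}\,\frac n\gamma+o(1)\longrightarrow0 .
\]
This proves (b). \qed

\end{document}
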